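\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hy}{\mathsf{H}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\Lc}{L_{\mathsf{cvx}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Robust PCA with Dense Outliers:\\ Entrywise Error, Spectral Error, and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nuclear norm plus $\ell_1$ program for estimating a $\mu$-incoherent rank-$r$ matrix from noisy and incomplete data, when a fraction $\rho$ of the observations are outliers with random signs and arbitrary magnitudes. Chen, Fan, Ma and Yan bounded its Euclidean, spectral and entrywise errors and showed that its solution has nearly rank $r$. They required a strong signal and $\rho\lesssim 1/(\kappa^3\mu r\log n)$, where $\kappa$ is the condition number. We bound all three errors for every fixed $\rho<1$, with no assumption on the singular values. All of their conclusions persist up to $\rho\asymp r^{-1/2}$, with $\kappa$ removed and with exact low rank. This threshold is sharp. Beyond it the solution can acquire a spurious singular value, and the spectral and entrywise errors can grow by factors $\rho\sqrt r$ and $\rho^2r$. We prove matching upper and lower bounds for both factors. The proof is a leave-one-out analysis of the dual solution, which does not need the primal solution to have rank $r$.
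\end{abstract}

\noindent\textbf{Keywords:} robust PCA, convex relaxation, dense outliers, entrywise error, leave-one-out analysis

\section{Introduction}

Data matrices in imaging, recommendation and factor modeling are often close to low rank. They are also noisy, incomplete and partly corrupted. Robust principal component analysis \cite{CSPW,CLMW} seeks to recover the low-rank part in spite of these defects. Formally, an unknown matrix $\Ls\in\mathbb R^{n_1\times n_2}$ of rank $r$ is observed through
\begin{equation}
M_{ij}=\Ls_{ij}+S^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega,
\end{equation}
where $S^\star$ holds the outliers, $E$ is noise, and $\Omega$ is the set of observed positions. We take $n:=n_1\ge n_2$.

\subsection{The convex program}

Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. The standard convex estimator solves
\begin{equation}\label{eq:cvx}
\min_{L,S}\ \tfrac12\|\mathcal P_\Omega(L+S-M)\|_\F^2+\lambda\|L\|_*+\tau\|S\|_1 .
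\end{equation}
We write $\Lc$ for the low-rank part of a solution. The program constrains neither the rank nor the entries of $L$. Minimizing over $S$ leaves a Huber regression with a nuclear norm penalty (see, e.g., \cite{WL}):
\begin{equation}\label{eq:huber}
\min_L\ \sum_{(i,j)\in\Omega}h(M_{ij}-L_{ij})+\lambda\|L\|_*,\qquad h(0)=0,\quad h'(t)=\psi(t):=\max\{-\tau,\min\{t,\tau\}\}.
\end{equation}

\subsection{Gaps in the existing theory}

Let $\sigma$ be the noise level, $p$ the sampling rate and $\rho$ the outlier fraction. Let $\mu$, $\kappa$ and $\sigma_{\min}$ be the incoherence, condition number and smallest nonzero singular value of $\Ls$. Chen, Fan, Ma and Yan \cite[Theorem 2]{CFMY} assume
\begin{equation}\label{eq:old}
n_2p\gtrsim\kappa^4\mu^2r^2\log^6n,\qquad
\sigma_{\min}\gtrsim\sigma\sqrt{\frac{\kappa^4\mu r\,n_1\log n}{p}},\qquad
\rho\lesssim\frac1{\kappa^3\mu r\log n}.
\end{equation}
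With $\delta_n=(\sigma/\sigma_{\min})\sqrt{n_1/p}$, they bound the relative Euclidean, spectral and entrywise errors of $\Lc$ by multiples of $\kappa\delta_n$, $\delta_n$ and $\sqrt{\kappa^3\mu r\log n}\,\delta_n$. They also show that $\Lc$ is very close to rank $r$.

Conditions \eqref{eq:old} exclude a constant fraction of outliers even when $r=1$. Without noise, convex relaxation tolerates a constant fraction and is indifferent to the singular values \cite{CLMW,GWLCM,CJSC}. The discussion in \cite{CFMY} accordingly asks whether the dependence on $\kappa$ and $r$ can be improved, and whether $\rho$ can be constant. We find that $\kappa$ plays no role, and that the cost of a constant $\rho$ depends on the norm in which the error is measured.

\subsection{Models, assumptions and notation}

Let $\Ls=U^\star\Sigma^\star V^{\star\top}$ be a compact SVD, and let $\|\cdot\|_{2,\infty}$ denote the largest row norm.

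\begin{assumption}[Incoherence]\label{a:inc}
$\|U^\star\|_{2,\infty}^2\le\mu r/n_1$ and $\|V^\star\|_{2,\infty}^2\le\mu r/n_2$.
\end{assumption}
\begin{assumption}[Sampling]\label{a:samp}
The indicators $\delta_{ij}=1\{(i,j)\in\Omega\}$ are i.i.d.\ Bernoulli$(p)$ and independent of $(S^\star,E)$.
\end{assumption}
\begin{assumption}[Outliers]\label{a:out}
The $S^\star_{ij}$ are independent. Each equals $0$ with probability $1-\rho$, and $\pm a_{ij}$ with probability $\rho/2$ each. The magnitudes $a_{ij}>0$ are arbitrary fixed numbers and may depend on $\Ls$.
\end{assumption}
\begin{assumption}[Noise]\label{a:noise}
The $E_{ij}$ are independent, symmetric and independent of $S^\star$. They are sub-Gaussian: $(\E|E_{ij}|^q)^{1/q}\le\sigma\sqrt q$ for all $q\ge1$.
\end{assumption}

This is the model of \cite{CFMY}. We have made explicit that the magnitudes do not depend on the signs, which the proof there also uses.

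We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, and $\|\cdot\|_\infty$ for the largest absolute entry. The entrywise product is $\circ$, the all-ones matrix is $J$, and $A_i$ is row $i$ of $A$. The projection onto a subspace $\V$ is $P_\V$, and $P_\V^\perp=I-P_\V$. The factorization norm is
\[
\gamma_2(A)=\min\{\|X\|_{2,\infty}\|Y\|_{2,\infty}:A=XY^\top\},\qquad\text{so that}\quad\|A\|_\infty\le\gamma_2(A)\le\|A\|_\F .
\]

\subsection{Main results}

We begin with the model above. Put $\bar\rho=\max\{\rho,r^{-1/2}\}$ and tune the program by
\begin{equation}\label{eq:tune}
\lambda=C_\lambda\sigma\sqrt{n_1p},\qquad \tau=C_\tau\sigma\sqrt\beta,\qquad\text{for any }\beta\text{ with }\ \log(e/\bar\rho)\le\beta\le\min\{1/\rho,\log n\}.
\end{equation}
This range is nonempty for $n\ge8$. Under \eqref{eq:old} it contains the choice $\beta=\log n_2$ made in \cite{CFMY}.

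\begin{theorem}\label{thm:main}
Fix $\rho_0<1$, and let Assumptions \ref{a:inc}--\ref{a:noise} hold with $\rho\le\rho_0$. Let $C_\tau,C_\lambda,C_{\mathsf s}$ be sufficiently large constants, chosen in this order and depending on $\rho_0$. Use the tuning \eqref{eq:tune}, and suppose that
\begin{equation}\label{eq:sample}
n_2p\ge C_{\mathsf s}\big\{\mu^2r^2(1+\rho^2r)^2+\beta\log^2n\big\}.
\end{equation}
Then the following hold with probability $1-O(n^{-10})$, for some constants $C,c>0$.
\begin{enumerate}
\item The program \eqref{eq:cvx} has a unique minimizer, and
\begin{subequations}
\begin{align}
\|\Lc-\Ls\|_\F&\le C\sigma\sqrt{n_1r/p},\label{eq:fro}\\
\|\Lc-\Ls\|&\le C(1+\rho\sqrt r)\,\sigma\sqrt{n_1/p},\label{eq:op}\\
\|\Lc-\Ls\|_\infty&\le C\sigma\,\frac{\mu r(1+\rho^2r)+\log n}{\sqrt{n_2p}}.\label{eq:inf}
\end{align}
\end{subequations}
\item If $\rho\le c/\sqrt r$, then $\rank(\Lc)\le r$.
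\item If in addition $\sigma_{\min}\ge C\sigma\sqrt{n_1\log n/p}$, then $\rank(\Lc)=r$ and
\begin{equation}\label{eq:inf2}
\|\Lc-\Ls\|_\infty\le C\sigma\sqrt{\frac{\mu r(\mu r+\log n)}{n_2p}}.
\end{equation}
\end{enumerate}
\end{theorem}

Table \ref{tab} and the following remarks compare this with \cite{CFMY}.
\begin{itemize}
\item \emph{Outliers.} For bounded $\mu$ and $r$, any fixed fraction of the observations, say $99\%$, may be corrupted. The three error bounds keep the order they have at $\rho=0$.
\item \emph{Singular values.} Parts 1 and 2 involve neither $\kappa$ nor $\sigma_{\min}$. Some components of $\Ls$ may lie below the noise while others are arbitrarily strong.
\item \emph{Sample size.} For bounded $\mu$, $r$ and $\beta$, order $n\log^2n$ observations suffice, in place of $\kappa^4n\log^6n$.
\item \emph{The earlier theorem follows.} Conditions \eqref{eq:old} imply the hypotheses of all three parts. Bounds \eqref{eq:fro} and \eqref{eq:op} then save at least a factor $\kappa$, and \eqref{eq:fro} is the oracle rate of \cite{CP}. For the least admissible $\mu$ we have $\|\Ls\|_\infty\ge\sigma_{\min}\sqrt{\mu r/(n_1n_2)}$. So the earlier entrywise bound is at least of order $\kappa^{3/2}\sigma\mu r\sqrt{\log n/(n_2p)}$, which dominates \eqref{eq:inf2}.
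\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
 & \cite{CFMY} & Theorem \ref{thm:main}, small $\rho$ & Theorem \ref{thm:main}, large $\rho$\\\hline
outlier fraction & $\rho\lesssim1/(\kappa^3\mu r\log n)$ & $\rho\le c/\sqrt r$ & $C/\sqrt r\le\rho\le\rho_0$\\
required $np$ & $\kappa^4\mu^2r^2\log^6n$ & $\mu^2r^2+\beta\log^2n$ & $\rho^4\mu^2r^4+\beta\log^2n$\\
condition on $\sigma_{\min}$ & see \eqref{eq:old} & none & none\\
spectral error & $\kappa\sigma\sqrt{n/p}$ & $\sigma\sqrt{n/p}$ & $\rho\sigma\sqrt{nr/p}$ (attained)\\
rank of $\Lc$ & approximately $r$ & at most $r$ & can exceed $r$
\end{tabular}
\caption{Guarantees for \eqref{eq:cvx} when $n_1=n_2=n$, up to constants.}\label{tab}
\end{table}

Theorem \ref{thm:main} is a special case of a result that treats noise and outliers together. Put $Z=S^\star+E$.

\begin{assumption}[General errors]\label{a:gen}
The $Z_{ij}$ are independent and symmetric. There are $\alpha\in(0,1]$, $v\in(0,\tau]$, $w\in[\alpha,1]$ and $\omega\ge0$ such that, for all $i,j$ and $|t|\le v/2$,
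\[
\PP(|Z_{ij}|\le\tau/2)\ge\alpha,\qquad \E\psi(Z_{ij})^2\le v^2,\qquad
\big|\PP(|Z_{ij}-t|\le\tau)-w\big|\le\omega+\frac{|t|}{\alpha v}.
\]
\end{assumption}

The probability $\PP(|Z_{ij}-t|\le\tau)$ is the expected curvature of the Huber loss at entry $(i,j)$. Thus $\omega$ measures how much the curvature varies between entries.

\begin{theorem}\label{thm:gen}
Let Assumptions \ref{a:inc}, \ref{a:samp} and \ref{a:gen} hold, and put $d=\mu r(1+\omega^2r)+\log n$ and $\Lambda=\lambda/p$. There are $C_0,C,c>0$, depending only on $\alpha$, with the following property. If
\begin{equation}\label{eq:gencond}
C_0v\sqrt{n_1p}\le\lambda\le\frac{vp\sqrt{n_1n_2}}{C_0d}\qquad\text{and}\qquad v\sqrt{n_2p}\ge C_0\tau\log n,
\end{equation}
then with probability $1-O(n^{-10})$ the minimizer of \eqref{eq:cvx} is unique, and $\Delta=\Lc-\Ls$ satisfies
\[
\|\Delta\|_\F\le C\Lambda\sqrt r,\qquad\|\Delta\|\le C(1+\omega\sqrt r)\Lambda,\qquad\|\Delta\|_\infty\le\gamma_2(\Delta)\le\frac{C\Lambda d}{\sqrt{n_1n_2}}\le\frac v4.
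\]
On the same event, $\omega\sqrt r\le c$ implies $\rank(\Lc)\le r$. If also $\sigma_{\min}\ge C\Lambda\sqrt{\log n}$, then $\rank(\Lc)=r$ and $\|\Delta\|_\infty\le C\Lambda\sqrt{\mu rd/(n_1n_2)}$.
\end{theorem}

The choice $v=\tau$, $\omega=1$ is always allowed, so the noise needs no moments. Also, suppose the noise is $\mathcal N(0,\sigma^2)$ and the outliers are i.i.d.\ from any symmetric law. Then Assumption \ref{a:gen} holds with $\tau=v=4\sigma$, $\alpha=(1-\rho)/2$ and $\omega=0$, because the $Z_{ij}$ share a density bounded by $1/(\sigma\sqrt{2\pi})$. In this case the factors $\rho\sqrt r$ and $\rho^2r$ disappear for every fixed $\rho<1$, and $n_2p\gtrsim(\mu r+\log n)^2$ suffices.

\subsection{A peek at the technical approach}

The proof in \cite{CFMY} approximates $\Lc$ by a rank-$r$ iterate of a nonconvex algorithm. Theorem \ref{thm:lower} below shows that no rank-$r$ matrix need be close to $\Lc$ once $\rho\gg r^{-1/2}$. We therefore work with the dual solution $G=\lambda^{-1}\mathcal P_\Omega\psi(M-\Lc)$.

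The singular vectors of $G$ with singular value at least $3/4$ span subspaces of dimension $O(r)$. These contain the column and row spaces of $\Lc$. We compare them with leave-one-out subspaces defined at the lower level $1/2$. The distance between the two levels replaces a spectral gap, which is why the singular values of $\Ls$ never enter. The resulting estimates improve themselves, and we carry them along a path of convex programs that starts at an explicit solution.

\subsection{Magnitudes of outliers}

The factors $\rho\sqrt r$ and $\rho^2r$ have a simple cause. A large outlier removes the curvature of the Huber loss at its entry, and a tiny one does not. The nuclear norm shrinks the estimate along $U^\star V^{\star\top}$, and it shrinks more where the curvature is lower. If the magnitudes are large exactly where $U^\star V^{\star\top}$ is positive, the extra shrinkage has one sign and piles up along the all-ones direction. The next theorem makes this precise.

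\begin{theorem}\label{thm:lower}
Take the constants of Theorem \ref{thm:main}. Let $n_1=n_2=n$, let $m$ be a power of $4$ dividing $n-1$, and let $\mu\ge2$. Suppose $C/\sqrt m\le\rho\le\rho_0$ for a large constant $C$, and let \eqref{eq:tune} and \eqref{eq:sample} hold with $r=m$. There are magnitudes and noise satisfying Assumptions \ref{a:out} and \ref{a:noise} for which the following hold.
\begin{enumerate}
\item For some $\mu$-incoherent $\Ls$ with rank $r=m-1$, $\kappa=1$ and $\sigma_{\min}=n^2\lambda/p$, with probability $1-O(n^{-10})$,
\[
\|\Lc-\Ls\|\ge\sigma_{r+1}(\Lc)\ge c\,\rho\sqrt r\,\sigma\sqrt{n/p}.
\]
\item If $p=1$, then for some $\mu$-incoherent $\Ls$ with rank $r=m$, with probability $1-O(n^{-10})$,
\[
\|\Lc-\Ls\|_\infty\ge c\,\sigma\,\rho^2\mu r^2/\sqrt n .
\]
\end{enumerate}
\end{theorem}

Thus the $\rho$-dependent terms in \eqref{eq:op} and \eqref{eq:inf} are attained. In particular, the spectral and low-rank conclusions of \cite{CFMY} are false for constant $\rho$ and growing $r$.

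The term $\mu^2r^2$ in the sample size is also necessary for constant $\rho$, however the program is tuned.

\begin{prop}\label{prop:sample}
Let $n_1=n_2=n$, let $n/(\mu r)$ be an integer, and suppose $25/\rho\le np\le10^{-4}\rho\mu^2r^2$. Fix any $a>0$, and take $E=0$ and $a_{ij}=a$. There is a $\mu$-incoherent $\Ls$ of rank $r$ such that, with probability at least $0.9$, every minimizer of \eqref{eq:cvx} for every $\lambda,\tau>0$ has $\|\Lc-\Ls\|>a/10$.
\end{prop}

\section{Prior art}

Exact recovery by convex relaxation was established in \cite{CSPW,CLMW}. It was extended to a dominant fraction of randomly signed outliers in \cite{GWLCM}, and to highly incomplete data in \cite{CJSC}. The results that allow nearly linear rank also assume joint incoherence, a separate bound on $\|U^\star V^{\star\top}\|_\infty$. Chen \cite{Chen} gave evidence from the planted clique problem that this cannot be avoided. Proposition \ref{prop:sample} is an unconditional analogue for the program \eqref{eq:cvx} and uses a similar block matrix. Without noise or outliers, order-optimal sample sizes were recently obtained in \cite{Hariri,Yan}.

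With noise, the Euclidean bounds of \cite{ZLWCM,WL} lose powers of $n$. Those of \cite{ANW,KLT,EvdG} concern programs with an entrywise constraint, and they grow with $\|\Ls\|_\infty$. For $p=1$, d'Orsi et al.\ \cite{dOrsi} allow symmetric errors with an inlier fraction $\alpha$ that may tend to zero. Their constrained Huber estimator has Euclidean error of order $(\sigma+\|\Ls\|_\infty)\sqrt{nr}/\alpha$, and the first condition in Assumption \ref{a:gen} is taken from their model. These works do not give sharp entrywise or spectral bounds. To our knowledge, \cite{CFMY}, which builds on \cite{CCFMY}, is the strongest earlier result of that kind for \eqref{eq:cvx}.

Nonconvex methods have been analyzed for heavy-tailed noise \cite{WF,SX}, for sparse corruptions \cite{WW}, and for general smooth losses \cite{CX}. They fit a model of known rank, and their guarantees depend on the spectrum of the truth. For example, \cite{WF} requires finite variances, a strong signal and $np\gtrsim\kappa^6\mu^2r^4\log^2n$, although it does not require symmetry.

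Several of our tools come from elsewhere. Leave-one-out arguments were used for robust regression in \cite{EK} and for low-rank estimation in \cite{MWCC,CCFMY,CFMY}. Ding and Chen \cite{DC} applied them to the construction of a dual certificate in noiseless completion. The split into light and heavy pairs in Lemma \ref{lem:unif} is the Kahn--Szemer\'edi argument; see \cite{FO}. Inequality \eqref{eq:had} is standard in matrix completion \cite{BJ,CLL}. Propagating a self-improving bound along a fine grid is familiar from local laws in random matrix theory.

\section{Architecture of the proof}

We prove Theorem \ref{thm:gen} and then deduce Theorem \ref{thm:main}. In the proof of Theorem \ref{thm:gen}, the constants $C,c>0$ depend only on $\alpha$ and may change from line to line.

A \emph{line} $l$ is a row or a column. Put $\nu_1=d/n_1$ and $\nu_2=d/n_2$. Let $\nu_l=\nu_1$ for rows and $\nu_l=\nu_2$ for columns. With $\epsilon=1/C_0$, condition \eqref{eq:gencond} gives
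\begin{equation}\label{eq:small}
v\sqrt{np}\le\epsilon\lambda,\qquad\Lambda\sqrt{\nu_1\nu_2}\le\epsilon v,\qquad\sqrt{d\nu_2}\le\epsilon\sqrt p,\qquad\tau\log n\le\epsilon v\sqrt{n_2p}.
\end{equation}
In particular $n$ is large and $np\ge\log^2n$.

\subsection{A path of convex programs}

Thin the set $\{(i,j)\in\Omega:|Z_{ij}|\le\tau/2\}$ independently, so that the indicators $\iota_{ij}$ of the surviving entries are i.i.d.\ Bernoulli$(\alpha p)$. Define
\[
f(A)=\sum_{i,j}f_{ij}(A_{ij}),\qquad
f_{ij}(t)=\begin{cases}\frac12(Z_{ij}-t)^2,&\iota_{ij}=1,\\ \delta_{ij}h(Z_{ij}-t),&\iota_{ij}=0.\end{cases}
\]
Then $\iota_{ij}\le f_{ij}''\le\delta_{ij}$ almost everywhere, and $\xi:=-\nabla f(0)=\mathcal P_\Omega\psi(Z)$ has mean zero.

For $\|A\|_\infty\le\tau/2$, the value $f(A)$ is the loss in \eqref{eq:huber} at $L=\Ls+A$. Suppose $f(A)+\lambda\|\Ls+A\|_*$ has a unique minimizer, with entries bounded by $\tau/4$. This gives a strict local minimizer of \eqref{eq:huber}, which by convexity is its unique minimizer. The matrix $S$ is then determined by soft thresholding. It therefore suffices to work with $f$.

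For $s\in[0,1]$, let
\[
g_s(A)=(1-s)f(A)+\tfrac{sp}2\|A\|_\F^2,\qquad\Delta_s\in\arg\min_A\ g_s(A)+\lambda\|\Ls+A\|_* .
\]
We drop the index $s$ when it is clear. Put $L=\Ls+\Delta$ and $G=-\nabla g_s(\Delta)/\lambda$. Optimality means $G\in\partial\|L\|_*$, so
\begin{equation}\label{eq:kkt}
\|G\|\le1,\qquad\ip GL=\|L\|_*,\qquad GL^\top=(LL^\top)^{1/2}.
\end{equation}
Let $\U$ and $\V$ be the left and right singular subspaces of $G$ for the singular values in $[3/4,1]$. They contain the column and row spaces of $L$. Write $A_\perp=P_\U^\perp AP_\V^\perp$, $P=U^\star U^{\star\top}$ and $Q=V^\star V^{\star\top}$.

\subsection{Global error bounds}

The first lemma, proved in Appendix \ref{app:conc}, controls the gradient uniformly.

\begin{lemma}\label{lem:unif}
With probability $1-O(n^{-10})$, we have $\|\iota-\alpha pJ\|\le C\sqrt{np}$ and
\[
\sup_{\gamma_2(A)\le v/2}\|\nabla f(A)-\E\nabla f(A)\|\le Cv\sqrt{np}.
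\]
In particular $\|\xi\|\le C\epsilon\lambda$.
\end{lemma}

The second, proved in Appendix \ref{app:global}, reduces most of Theorem \ref{thm:gen} to a bound on $\gamma_2(\Delta)$.

\begin{lemma}\label{lem:global}
There are $c_1>0$ and $C_1\ge1$, depending only on $\alpha$, such that the following holds on the event of Lemma \ref{lem:unif}. If $s\in[0,1]$ and $\gamma_2(\Delta)\le c_1v$, then
\[
\|\Delta\|_\F\le C\Lambda\sqrt r,\qquad\|\Delta\|\le C(1+\omega\sqrt r)\Lambda,
\]
and $G$ has at most $C_1r$ singular values above $1/4$. If also $\omega\sqrt r\le c_1$, then $\rank(L)\le r$.
\end{lemma}

\subsection{Leave-one-out programs and a self-improving estimate}

Let $s>0$ and let $l$ be a line. Define $g_s^l$ by replacing each term of $g_s$ on $l$ with $\frac p2A_{ij}^2$. Let $\Delta^l$, $L^l$ and $G^l$ be the corresponding solutions. They are unique and independent of the variables $(\delta,\iota,Z)$ on $l$. Let $\U^l$ and $\V^l$ be the singular subspaces of $G^l$ for the singular values above $1/2$.

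The curvature of $g_s$ lies between the weights of the two norms
\[
|A|_-^2=\sum_{i,j}\big((1-s)\iota_{ij}+s\alpha p\big)A_{ij}^2,\qquad|A|_+^2=\sum_{i,j}(\delta_{ij}+p)A_{ij}^2 .
\]
We have $\sqrt p\|A\|_\F\le|A|_+\le\sqrt2\|A\|_\F$ and $\|\nabla g_s(A)-\nabla g_s(B)\|_\F\le|A-B|_+$. For a vector $y$, let $|y|_{l,\pm}$ be the norm of the matrix that equals $y$ on line $l$ and vanishes elsewhere. We write $A_l$ for line $l$ of $A$. The next lemma is also proved in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:line}
Fix a line $l$ and a subspace $\W$ of dimension at most $C_1r+1$. With probability $1-O(n^{-30})$, every $y\in\W$ satisfies
\begin{gather*}
|\ip{\xi_l}y|\le C\big(v\sqrt{pd}\,\|y\|+\tau\|y\|_\infty\log n\big),\\
c\sqrt p\,\|y\|-C\sqrt d\,\|y\|_\infty\le|y|_{l,-}\le|y|_{l,+}\le C\sqrt p\,\|y\|+C\sqrt d\,\|y\|_\infty .
\end{gather*}
\end{lemma}

Let $\mathcal S$ be the set of multiples of $n^{-10}$ in $[n^{-5},1]$. For each $s\in\mathcal S$ and each line $l$, condition on the data off $l$ and apply Lemma \ref{lem:line} to
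\[
\W^l=\V^l+\operatorname{span}\{(P\Delta^l)_l\}\ \text{ for a row},\qquad\W^l=\U^l+\operatorname{span}\{(\Delta^lQ)_l\}\ \text{ for a column},
\]
whenever $\dim\W^l\le C_1r+1$. Let $\mathcal E$ be the intersection of these events with that of Lemma \ref{lem:unif}. Then $\PP(\mathcal E)\ge1-O(n^{-10})$.

Let $\Hy_s(K)$ be the statement that, for every line $l$,
\begin{equation}\label{eq:H}
|\Delta_l|_{l,+}\le K\Lambda\sqrt{p\nu_l},\qquad|\Delta-\Delta^l|_+\le K\Lambda\sqrt{p\nu_l},\qquad\gamma_2(\Delta)\le K\Lambda\sqrt{\nu_1\nu_2}.
\end{equation}
The core of the argument is the following result, proved in Appendix \ref{app:loo}.

\begin{prop}\label{prop:self}
Let $K$ be large enough, depending on $\alpha$, and let $\epsilon$ be small enough, depending on $\alpha$ and $K$. On $\mathcal E$, for every $s\in\mathcal S$, the statement $\Hy_s(2K)$ implies $\Hy_s(K)$. It also implies
\begin{equation}\label{eq:rsc}
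|A|_+\le C\big(|A|_-+\|A_\perp\|_*\big)\qquad\text{for all matrices }A.
\end{equation}
\end{prop}

\subsection{Proof of Theorem \ref{thm:gen}}

We work on $\mathcal E$.

\paragraph{Step 1: the start of the path.}
At $s=1$ we have $\Delta=\Delta^l=-U^\star\min\{\Sigma^\star,\Lambda I\}V^{\star\top}$. Hence $\|\Delta_l\|\le\Lambda\sqrt{\nu_l}$, $\gamma_2(\Delta)\le\Lambda\sqrt{\nu_1\nu_2}$, $\Delta_l\in\W^l$ and $\dim\W^l\le r$. Lemma \ref{lem:line} and \eqref{eq:small} give $\Hy_1(K)$ for large $K$.

\paragraph{Step 2: moving along the grid.}
Let $R(A)=\nabla f(A)-pA$, so that $\nabla g_s=\nabla f-sR$. We have $\|R(A)\|_\F\le\|\xi\|_\F+\|A\|_\F$. Under $\Hy_s(K)$, Lemma \ref{lem:global} shows that this is at most $n\Lambda$ at $A=\Delta_s$ and at $A=\Delta_s^l$.

Let $s'=s-n^{-10}\in\mathcal S$. Since $g_{s'}$ is $s'p$-strongly convex,
\[
\|\Delta_{s'}-\Delta_s\|_\F\le\frac{n^{-10}\,n\Lambda}{s'p}\le n^{-3}\Lambda .
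\]
The same holds for each $\Delta^l$, with line $l$ of $R$ set to zero. Every right side in \eqref{eq:H} is at least $K\Lambda/n$. So $\Hy_{s'}(2K)$ holds, and Proposition \ref{prop:self} gives $\Hy_{s'}(K)$. By induction, $\Hy_s(K)$ and \eqref{eq:rsc} hold at $s=n^{-5}$.

\paragraph{Step 3: the end of the path.}
Let $\Delta,G,\U,\V$ refer to $s=n^{-5}$. Squaring \eqref{eq:rsc} and absorbing the term with factor $s$ gives
\begin{equation}\label{eq:rsc0}
p\|A\|_\F^2\le C\big(\|\iota\circ A\|_\F^2+\|A_\perp\|_*^2\big)\qquad\text{for all }A.
\end{equation}
Let $\Delta_0$ be any minimizer at $s=0$, with dual matrix $G_0$, and put $A=\Delta_0-\Delta$. Then
\[
\ip{\nabla f(\Delta_0)-\nabla f(\Delta)}A+\lambda\ip{G_0-G}A=-s\ip{R(\Delta)}A .
\]
By Fact \ref{f:mono} in Appendix \ref{app:pre}, and since $\Lambda\le n\lambda$,
\[
\|\iota\circ A\|_\F^2+\tfrac\lambda4\|A_\perp\|_*\le n^{-3}\lambda\|A\|_\F .
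\]
With \eqref{eq:rsc0} this yields $\|A\|_\F\le Cn^{-3}\Lambda$, and hence $\|G_0-G\|\le Cn^{-2}$. Consequently
\begin{equation}\label{eq:final}
\gamma_2(\Delta_0)\le C\Lambda\sqrt{\nu_1\nu_2}\le C\epsilon v,\qquad\|(\Delta_0)_l\|\le C\Lambda\sqrt{\nu_l}.
\end{equation}
Lemma \ref{lem:global} now gives the Euclidean, spectral and rank bounds.

\paragraph{Step 4: uniqueness.}
Let $\Delta_0'$ be another minimizer and $A=\Delta_0'-\Delta_0$. Monotonicity of the subdifferential gives $\ip{\nabla f(\Delta_0')-\nabla f(\Delta_0)}A\le0$. Each entry contributes a nonnegative amount, so the two gradients agree and $\iota\circ A=0$. Both minimizers therefore have the dual matrix $G_0$. Hence the column and row spaces of $A$ lie in the singular subspaces of $G_0$ for the singular value $1$. Fact \ref{f:wedin} with $a=1$ gives $\|A_\perp\|_*\le C\sqrt n\,n^{-4}\|A\|_\F$. Then \eqref{eq:rsc0} forces $A=0$.

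\paragraph{Step 5: a strong signal.}
Suppose $\omega\sqrt r\le c_1$ and $\sigma_{\min}\ge C\Lambda\sqrt{\log n}$. Then $L_0=\Ls+\Delta_0$ has rank $r$ and $\sigma_r(L_0)\ge\sigma_{\min}/2$. By \eqref{eq:final} and the spectral bound,
\[
\|e_i^\top(I-P)\Delta_0\|\le C\Lambda\sqrt{\nu_1},\qquad\|\Delta_0(I-Q)e_j\|\le C\Lambda\sqrt{\nu_2}.
\]
Let $\widehat Q$ project onto the row space of $L_0$. Since $L_0(I-Q)=\Delta_0(I-Q)$ and $d\le C\mu r\log n$,
\[
\|\widehat Qe_j\|\le\|Qe_j\|+\frac2{\sigma_{\min}}\|\Delta_0(I-Q)e_j\|\le C\sqrt{\mu r/n_2}.
\]
The identity $\Delta_0=P\Delta_0+(I-P)\Delta_0\widehat Q$ now gives $\|\Delta_0\|_\infty\le C\Lambda\sqrt{\mu rd/(n_1n_2)}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $\beta\ge\log(e/\bar\rho)\ge1$, the sub-Gaussian tail bound gives $\PP(|E_{ij}|>\tau/2)\le c'\bar\rho$, where $c'\to0$ as $C_\tau\to\infty$. Also $\E\psi(Z_{ij})^2\le2\sigma^2+\rho\tau^2\le4C_\tau^2\sigma^2$. So Assumption \ref{a:gen} holds with
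\[
\alpha=\frac{1-\rho_0}2,\qquad v=\min\{\tau,2C_\tau\sigma\},\qquad w=1,\qquad\omega=2\rho+\frac{c'}{\sqrt r}.
\]
We have $v\ge C_\tau\sigma$ and $\tau/v\le\sqrt\beta$. Thus \eqref{eq:sample} implies \eqref{eq:gencond} when $C_\lambda\ge2C_0C_\tau$ and $C_{\mathsf s}$ is large. Apply Theorem \ref{thm:gen} with $\Lambda=C_\lambda\sigma\sqrt{n_1/p}$. \qed

\section{Discussion}

The program \eqref{eq:cvx} is accurate entry by entry under any fixed fraction of randomly signed outliers, whatever the spectrum of the truth. With arbitrary magnitudes, its spectral error, entrywise error and rank change behavior at $\rho\asymp r^{-1/2}$.

Several questions remain. Theorem \ref{thm:lower} concerns this estimator under the tuning \eqref{eq:tune} and is not a minimax bound. Its second part uses $p=1$ and one weak singular value, so \eqref{eq:inf} may improve for strong signals. For constant $\rho$ and worst-case magnitudes we need $np\gtrsim\mu^2r^4$, whereas Proposition \ref{prop:sample} gives only $\mu^2r^2$. For identically distributed outliers the two orders agree once $\mu r\gtrsim\log n$. Finally, we do not address whether joint incoherence permits a sample size linear in $r$, nor the dependence of the constants on $1-\rho_0$.

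\appendix

\section{Preliminaries}\label{app:pre}

We use three published results. Throughout, $\varepsilon$ denotes an array of independent random signs.

\begin{fact}[\cite{BvH}]\label{f:bvh}
Let $X\in\mathbb R^{n_1\times n_2}$ have independent centered entries with $|X_{ij}|\le b$ and $\E X_{ij}^2\le u^2$. Then $\|X\|\le C(u\sqrt n+b\sqrt{\log n})$, both in expectation and with probability $1-n^{-10}$.
\end{fact}

\begin{fact}[Talagrand's inequality; {\cite[Chapter 12]{BLM}}]\label{f:tal}
Let $Y=\sup_t|\sum_kX_k(t)|$ for independent, centered, separable processes $X_k$. Suppose $|X_k(t)|\le b$ and $\sum_k\E X_k(t)^2\le u^2$ for all $t$. Then $Y\le C(\E Y+u\sqrt x+bx)$ with probability $1-e^{-x}$.
\end{fact}

\begin{fact}[Symmetrization and contraction; {\cite[Chapters 4 and 6]{LT}}]\label{f:con}
Let $(\varphi_k,b_k)$ be independent pairs, where $\varphi_k$ is a random $b_k$-Lipschitz function with $\varphi_k(0)=0$. For every bounded set $T$,
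\[
\E\sup_{t\in T}\Big|\sum_k\big(\varphi_k(t_k)-\E\varphi_k(t_k)\big)\Big|\le4\,\E\sup_{t\in T}\Big|\sum_k\varepsilon_kb_kt_k\Big|.
\]
\end{fact}

The remaining facts are deterministic. The matrix $(AB^\top)\circ(XY^\top)$ has factors with rows $A_i\otimes X_i$ and $B_j\otimes Y_j$. Bounding its nuclear norm by the product of their Frobenius norms gives, for any $N$,
\begin{equation}\label{eq:had}
|\ip N{(AB^\top)\circ(XY^\top)}|\le\|N\|\Big(\sum_i\|A_i\|^2\|X_i\|^2\Big)^{1/2}\Big(\sum_j\|B_j\|^2\|Y_j\|^2\Big)^{1/2}.
\end{equation}
Taking $X$ and $Y$ to be unit vectors gives Schur's inequality
\begin{equation}\label{eq:schur}
\|N\circ A\|\le\gamma_2(A)\|N\|.
\end{equation}

\begin{fact}\label{f:mono}
Let $L,G,\U,\V$ be as in Section 3.1, and let $G'\in\partial\|L'\|_*$. Then $\ip{G'-G}{L'-L}\ge\frac14\|(L'-L)_\perp\|_*$.
\end{fact}
\begin{proof}
The left side is at least $\|L'\|_*-\ip G{L'}$. For $\|X\|\le1$ we have $\|G+\frac14X_\perp\|\le1$, so this is at least $\frac14\ip X{L'_\perp}$. Maximize over $X$ and use $L_\perp=0$.
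\end{proof}

\begin{fact}[Wedin \cite{Wedin}]\label{f:wedin}
Let $\U,\V$ be the singular subspaces of a matrix $G$ for the singular values at least $a$. Let $\U',\V'$ be leading singular subspaces of $G'$, and suppose the remaining singular values of $G'$ are at most $a-1/4$. Then
\[
\max\{\|P_{\U'}^\perp P_\U\|,\|P_{\V'}^\perp P_\V\|\}\le4\max\{\|(G-G')P_\V\|,\|P_\U(G-G')\|\}.
\]
\end{fact}
\begin{proof}
Call the two maxima $\eta$ and $\zeta$. A unit vector $y\in\V$ equals $G^\top x$ for some $x\in\U$ with $\|x\|\le1/a$. Moreover $P_{\V'}^\perp y=P_{\V'}^\perp(G-G')^\top x+G'^\top P_{\U'}^\perp x$. Together with the transposed argument, this gives $a\eta\le\zeta+(a-1/4)\eta$.
\end{proof}

\section{Concentration bounds (Proofs of Lemmas \ref{lem:unif} and \ref{lem:line})}\label{app:conc}

\subsection{Proof of Lemma \ref{lem:unif}}

Fact \ref{f:bvh} and \eqref{eq:small} bound $\|\iota-\alpha pJ\|$ and $\E\|\varepsilon\circ\delta\|$ by $C\sqrt{np}$, and $\|\xi\|$ by $Cv\sqrt{np}$. Put $\varphi_{ij}(t)=f_{ij}'(t)-f_{ij}'(0)$, which is $\delta_{ij}$-Lipschitz. It remains to bound
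\begin{equation}\label{eq:bilinear}
\sup_{\gamma_2(A)\le v/2}\Big|\sum_{i,j}x_iy_j\big(\varphi_{ij}(A_{ij})-\E\varphi_{ij}(A_{ij})\big)\Big|
\end{equation}
for $x$ and $y$ in $1/4$-nets of the unit spheres. There are at most $9^{2n}$ such pairs. Let $\vartheta=\sqrt{p/n}$. Call $(i,j)$ heavy if $|x_iy_j|>\vartheta$, and light if $0<|x_iy_j|\le\vartheta$.

\paragraph{Heavy pairs.}
The function $q(t)=\min\{t^2,\vartheta|t|\}$ is $2\vartheta$-Lipschitz. For unit $x,y$, the sum $\sum\delta_{ij}q(x_iy_j)$ has mean at most $p$. By Fact \ref{f:con}, its largest deviation over all unit $x,y$ has expectation at most $8\vartheta\,\E\|\varepsilon\circ\delta\|\le Cp$. Apply Fact \ref{f:tal} with $b=u=\vartheta$, and note that $\vartheta\log n\le p$. With probability $1-n^{-10}$, the sum is at most $Cp$ for all unit $x,y$. The heavy pairs then contribute to \eqref{eq:bilinear} at most
\[
v\sum_{\text{heavy}}(\delta_{ij}+p)|x_iy_j|\le Cvp/\vartheta=Cv\sqrt{np}.
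\]

\paragraph{Light pairs.}
Fix $x,y$. Apply Fact \ref{f:con} in the variables $t_{ij}=x_iy_jA_{ij}$, with $b_{ij}=\delta_{ij}$. Use the function $t\mapsto x_iy_j\varphi_{ij}(t/(x_iy_j))$ on light pairs and the zero function elsewhere. By \eqref{eq:schur}, the light part of \eqref{eq:bilinear} has expectation at most
\[
4\,\E\sup_A|x^\top(\varepsilon\circ\delta\circ A)y|\le Cv\sqrt{np}.
\]
Fact \ref{f:tal} applies with $b=\vartheta v$ and $u^2=pv^2$. It bounds the light part by $Cv\sqrt{np}$ with probability $1-e^{-10n}$. A union bound over the nets completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:line}}

Recall that $\dim\W\le Cd$ and $\log n\le d$. Consider the supremum of $|\ip{\xi_l}y|$ over $y\in\W$ with $v\sqrt{pd}\|y\|\le1$ and $\tau\|y\|_\infty\log n\le1$. Its expectation is at most $\E\|P_\W\xi_l\|/(v\sqrt{pd})\le C$. Fact \ref{f:tal}, with $u^2=1/d$, $b=1/\log n$ and $x=30\log n$, bounds it by $C$. The first claim follows by homogeneity.

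Next let $\chi_j$ be i.i.d.\ Bernoulli$(q)$, and let $B$ be a large constant. Consider the supremum of $|\sum_j(\chi_j-q)y_j^2|$ over $y\in\W$ with $q\|y\|^2\le1$ and $Bd\|y\|_\infty^2\le1$. On this range the square function is $2/\sqrt{Bd}$-Lipschitz. By Fact \ref{f:con}, the expectation of the supremum is at most
\[
\frac{8\,\E\|P_\W(\varepsilon\circ\chi)\|}{\sqrt{Bdq}}\le\frac C{\sqrt B}.
\]
Fact \ref{f:tal}, with $u^2=b=1/(Bd)$, bounds the supremum by $1/2$ with probability $1-n^{-30}$. By homogeneity,
\[
\Big|\sum_j(\chi_j-q)y_j^2\Big|\le\tfrac12\big(q\|y\|^2+Bd\|y\|_\infty^2\big)\qquad\text{for all }y\in\W.
\]
Apply this to line $l$ of $\delta$ and of $\iota$. \qed

\section{Global error bounds (Proof of Lemma \ref{lem:global})}\label{app:global}

Let $\Psi$ be the expected gradient of $g_s$, evaluated at $\Delta$. Since $Z$ is symmetric and $\|\Delta\|_\infty\le v/2$,
\[
\Psi_{ij}=p\int_0^{\Delta_{ij}}\big[(1-s)\PP(|Z_{ij}-t|\le\tau)+s\big]\,dt .
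\]
The integrand lies in $[\alpha,1]$. By Lemma \ref{lem:unif}, the matrix $N=\Psi+\lambda G$ has $\|N\|\le\lambda/8$.

\paragraph{Euclidean error.}
Put $\Delta'=(I-P)\Delta(I-Q)$. The subgradient inequalities at $L$ and at $\Ls$, and the bound $\rank(\Delta-\Delta')\le2r$, give
\[
-\ip G\Delta\le\|\Ls\|_*-\|L\|_*\le\sqrt r\|\Delta\|_\F-\|\Delta'\|_*\le3\sqrt r\|\Delta\|_\F-\|\Delta\|_* .
\]
Hence $\alpha p\|\Delta\|_\F^2\le\ip\Psi\Delta=\ip{N-\lambda G}\Delta\le3\lambda\sqrt r\|\Delta\|_\F$.

\paragraph{Singular values of $G$.}
If $\sigma_k(G)>1/4$, then $\sigma_k(\Psi)>\lambda/8$. So $k\le64p^2\|\Delta\|_\F^2/\lambda^2\le C_1r$.

\paragraph{Spectral error.}
Put $\bar w=(1-s)w+s\ge\alpha$ and $N'=\Psi-p\bar w\Delta$. Assumption \ref{a:gen} gives $|N'_{ij}|\le p\omega|\Delta_{ij}|+p\Delta_{ij}^2/(\alpha v)$. A matrix dominated entrywise in absolute value by a nonnegative matrix has no larger spectral norm. So \eqref{eq:schur} yields
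\[
\|N'\|\le p\omega\|\Delta\|_\F+\frac p{\alpha v}\gamma_2(\Delta)\|\Delta\|\le C\omega\sqrt r\,\lambda+\frac{c_1p}\alpha\|\Delta\|.
\]
We also have $p\bar w\Delta+\lambda G=N-N'$. For $c_1\le\alpha^2/2$, it follows that $\|\Delta\|\le C(1+\omega\sqrt r)\Lambda$, with $C$ independent of $c_1$.

\paragraph{Rank.}
If $\omega\sqrt r\le c_1$ and $c_1$ is small, then $\|N-N'\|<\lambda$. Therefore
\[
p\bar wL+\lambda G=p\bar w\Ls+(N-N')
\]
has at most $r$ singular values above $\lambda$. Since $G\in\partial\|L\|_*$, it has exactly $\rank(L)$ of them. \qed

\section{Leave-one-out analysis (Proof of Proposition \ref{prop:self})}\label{app:loo}

Assume $\Hy_s(2K)$ with $K\ge1$. No constant below depends on $K$, and we take $K\epsilon$ as small as needed. Lemma \ref{lem:global} applies because $\gamma_2(\Delta)\le2K\epsilon v$. We write each argument for a row $l=i$. Columns are handled by transposition, since we only use \eqref{eq:small} and $\nu_1\le\nu_l\le\nu_2$.

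\paragraph{Step 1: the leave-one-out subspaces have small dimension.}
The part of $G-G^l$ off line $l$ has Frobenius norm at most $|\Delta-\Delta^l|_+/\lambda\le2K\epsilon$. On the line,
\begin{equation}\label{eq:Grow}
\|G_i\|\le\frac{\|\xi\|+|\Delta_i|_{l,+}}\lambda\le CK\epsilon,\qquad\|G^l_i\|=\frac{\|\Delta^l_i\|}\Lambda\le4K\sqrt{\nu_l}.
\end{equation}
So $\|G-G^l\|\le1/4$, and Lemma \ref{lem:global} gives $\dim\V^l\le C_1r$. The conclusions of Lemma \ref{lem:line} therefore hold on $\W^l$.

\paragraph{Step 2: sampling preserves norms on $\U$ and $\V$.}
Put $\pi_i=\|P_\U e_i\|$. Let $\pi,\eta,b,z$ be the smallest numbers such that
\[
\pi_i\le\pi\sqrt{\nu_l},\qquad\|P_{\V^l}^\perp y\|\le\eta\sqrt{\nu_l},\qquad|y|_{l,+}\le b\sqrt p,\qquad|\ip{\xi_l}y|\le z\lambda\sqrt{\nu_l}
\]
hold for all rows $l=i$ and all unit $y\in\V$, together with their column analogues. We derive a closed system of inequalities for these four numbers.

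First, $\pi_i\le\frac43\|G_iP_\V\|$ by the definition of $\U$ and $\V$. Also $\lambda|\ip{G_i}y|\le|\ip{\xi_i}y|+|\Delta_i|_{l,+}|y|_{l,+}$. Hence
\begin{equation}\label{eq:lev}
\pi_i\le\frac43\Big(z\sqrt{\nu_l}+\frac{b\sqrt p}\lambda|\Delta_i|_{l,+}\Big),\qquad\text{and so}\qquad\pi\le C(z+Kb).
\end{equation}

Second, let $D$ be $G-G^l$ with row $i$ set to zero. Then $\lambda|D_{kj}|\le(\delta_{kj}+p)|(\Delta-\Delta^l)_{kj}|$. The Cauchy--Schwarz inequality, applied row by row and then column by column, gives
\[
\max\{\|DP_\V\|_\F,\|P_\U D\|_\F\}\le\frac{b\sqrt p}\lambda|\Delta-\Delta^l|_+\le2Kb\sqrt{\nu_l}.
\]
For the remaining row, \eqref{eq:Grow} gives $\|(G_i-G_i^l)P_\V\|\le\pi_i+4K\sqrt{\nu_l}$. Also $\|P_\U e_i(G_i-G_i^l)\|\le2\pi_i$. Fact \ref{f:wedin} with $a=3/4$ now yields
\begin{equation}\label{eq:eta}
\eta\le C(K+Kb+\pi).
\end{equation}

Third, take a unit $y\in\V$ and put $y'=P_{\V^l}y\in\W^l$. Then $\|y-y'\|\le\eta\sqrt{\nu_l}$ and $\|y'\|_\infty\le(\pi+\eta)\sqrt{\nu_2}$. Apply Lemma \ref{lem:line} to $y'$. For $y-y'$, use $|\cdot|_{l,\pm}\le\sqrt2\|\cdot\|$ and $\|\xi_l\|\le C\epsilon\lambda$. By \eqref{eq:small} we have $\sqrt{d\nu_2}\le\epsilon\sqrt p$ and $\tau\sqrt{\nu_2}\log n\le v\sqrt{pd}\le\epsilon\lambda\sqrt{\nu_l}$. Therefore
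\begin{equation}\label{eq:bz}
b\le C+C\epsilon(\pi+\eta),\qquad z\le C\epsilon(1+\pi+\eta),\qquad|y|_{l,-}\ge\sqrt p\,\big(c-C\epsilon(\pi+\eta)\big).
\end{equation}

Combining \eqref{eq:lev}--\eqref{eq:bz} gives $\pi+\eta\le CK+CK\epsilon(\pi+\eta)$, so $\pi+\eta\le CK$. Substituting this into \eqref{eq:bz}, we obtain $z\le1$, $b\le C$ and
\begin{equation}\label{eq:embed}
c\sqrt p\,\|y\|\le|y|_{l,-}\le|y|_{l,+}\le C\sqrt p\,\|y\|\qquad\text{for all }y\in\V .
\end{equation}

\paragraph{Step 3: the error on one line.}
Write $\Delta_i=a+y$, where $a=(P\Delta)_i$ and $y=((I-P)L)_i\in\V$. Since $GL^\top$ is positive semidefinite by \eqref{eq:kkt},
\[
\ip{G_i}y=e_i^\top(I-P)GL^\top(I-P)e_i+\ip{(PG)_i}y\ge-\sqrt{\nu_l}\,\|y\|.
\]
On the other hand, compare row $i$ of $\nabla g_s$ at the three points $a+y$, $a$ and $0$. This gives
\[
-\lambda\ip{G_i}y\ge|y|_{l,-}^2-|a|_{l,+}|y|_{l,+}-|\ip{\xi_i}y|.
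\]
With \eqref{eq:embed} and $z\le1$, we conclude that
\begin{equation}\label{eq:y}
\|y\|\le C\big(\Lambda\sqrt{\nu_l}+|a|_{l,+}/\sqrt p\big).
\end{equation}

To bound $|a|_{l,+}$, put $a'=(P\Delta^l)_i\in\W^l$. Lemma \ref{lem:global} and the definition of $d$ give
\[
\|a\|\le\|Pe_i\|\,\|\Delta\|\le C\Lambda\sqrt{\nu_l}.
\]
By $\Hy_s(2K)$, the columns of $\Delta$ have norm at most $2K\Lambda\sqrt{\nu_2}$, and $\|\Delta-\Delta^l\|_\F\le2K\Lambda\sqrt{\nu_2}$. So both $\|a\|_\infty$ and $\|a-a'\|$ are at most $2K\Lambda\sqrt{\nu_l\nu_2}$. Lemma \ref{lem:line}, applied to $a'$, gives
\[
|a|_{l,+}\le C\sqrt p\,\|a\|+CK\Lambda\sqrt{d\nu_2\nu_l}\le C(1+K\epsilon)\Lambda\sqrt{p\nu_l}.
\]
By \eqref{eq:y} and \eqref{eq:embed}, we get $\|y\|\le C\Lambda\sqrt{\nu_l}$ and
\begin{equation}\label{eq:new1}
|\Delta_l|_{l,+}\le C\Lambda\sqrt{p\nu_l}.
\end{equation}
Inserting \eqref{eq:new1} into \eqref{eq:lev} improves the earlier bound on $\pi$ to $\pi\le C$. Finally, the two factorizations in $\Delta=P\cdot\Delta+((I-P)L)\cdot P_\V$ show that
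\begin{equation}\label{eq:new3}
\gamma_2(\Delta)\le\sqrt{\nu_1}\cdot C\Lambda\sqrt{\nu_2}+C\Lambda\sqrt{\nu_1}\cdot\pi\sqrt{\nu_2}\le C\Lambda\sqrt{\nu_1\nu_2}.
\end{equation}

\paragraph{Step 4: restricted curvature.}
Write $A=X+Y+A_\perp$, where $X=P_\U A$ and $Y=P_\U^\perp AP_\V$. Apply \eqref{eq:embed} to the columns of $X$ and to the rows of $Y$. This shows that $|X|_\pm\asymp\sqrt p\|X\|_\F$ and $|Y|_\pm\asymp\sqrt p\|Y\|_\F$.

Since $\ip XY=0$, the cross term in $|X+Y|_-^2$ equals $2(1-s)\ip{\iota-\alpha pJ}{X\circ Y}$. Apply \eqref{eq:had} with the factorizations $X=P_\U\cdot X$ and $Y=Y\cdot P_\V$. The cross term is then at most
\[
C\sqrt{np}\,\pi^2\sqrt{\nu_1\nu_2}\,\|X\|_\F\|Y\|_\F\le C\epsilon p\|X\|_\F\|Y\|_\F
\]
in absolute value. Hence $|X+Y|_+\le C|X+Y|_-$. As $|A_\perp|_\pm\le\sqrt2\|A_\perp\|_*$, this proves \eqref{eq:rsc}.

\paragraph{Step 5: the leave-one-out distance.}
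Let $A=\Delta^l-\Delta$. We have $\nabla g_s^l(\Delta^l)=-\lambda G^l$ and $\nabla g_s^l(\Delta)=-\lambda G+e_i(\lambda G_i+p\Delta_i)$. Therefore
\begin{equation}\label{eq:looid}
\ip{\nabla g_s^l(\Delta^l)-\nabla g_s^l(\Delta)}A+\lambda\ip{G^l-G}A=-\ip{\lambda G_i+p\Delta_i}{A_i}.
\end{equation}
The first term on the left is at least $T^2:=|A-e_iA_i|_-^2+p\|A_i\|^2$. The second is at least $\frac\lambda4\|A_\perp\|_*$, by Fact \ref{f:mono}. For the right side, we use
\begin{equation}\label{eq:Arow}
\|A_iP_\V^\perp\|\le\pi_i\|A\|_\F+\|A_\perp\|_* .
\end{equation}
We also have $\|G_iP_\V\|\le\pi_i\le C\sqrt{\nu_l}$, $\|G_i\|\le1/8$ by \eqref{eq:Grow}, and $p\|\Delta_i\|\le C\lambda\sqrt{\nu_l}$ by \eqref{eq:new1}. Thus \eqref{eq:looid} gives
\begin{equation}\label{eq:T}
T^2+\tfrac\lambda8\|A_\perp\|_*\le C\lambda\sqrt{\nu_l}\,\|A\|_\F\le C\Lambda\sqrt{p\nu_l}\,|A|_+ .
\end{equation}
By \eqref{eq:Arow} and \eqref{eq:T}, both $\|A_\perp\|_*$ and $\|A_iP_\V^\perp\|$ are at most $C\epsilon|A|_+$. Applying \eqref{eq:embed} to $A_iP_\V$ gives $|A_i|_{l,-}\le C\sqrt p\|A_i\|+C\epsilon|A|_+$. So \eqref{eq:rsc} yields $|A|_+\le CT+C\epsilon|A|_+$, and hence $|A|_+\le CT$. Returning to \eqref{eq:T}, we obtain
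\begin{equation}\label{eq:new2}
|\Delta-\Delta^l|_+\le C\Lambda\sqrt{p\nu_l}.
\end{equation}

Choose $K$ larger than the constants in \eqref{eq:new1}, \eqref{eq:new3} and \eqref{eq:new2}. Then $\Hy_s(K)$ holds. \qed

\section{Lower bounds (Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:sample})}

In this appendix $L=\Lc$, $\Delta=L-\Ls$, $\Lambda=\lambda/p$ and $G=\lambda^{-1}\mathcal P_\Omega\psi(Z-\Delta)\in\partial\|L\|_*$.

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Step 1: the construction.}
Let $k=(n-1)/m$, and index rows and columns by $0,1,\dots,mk$. Let $H$ be the $m\times m$ tensor power of $J_4-2I_4$. It is a symmetric sign matrix with $H^2=mI$ and $H\mathbf 1=\sqrt m\,\mathbf 1$. Define
\[
O=\frac{H\otimes J_k}{k\sqrt m},\qquad u=\frac{\mathbf 1}{\sqrt{mk}},
\]
both padded with zeros at index $0$. Then $Ou=u$, and $\Pi=O^2$ projects onto the vectors that vanish at $0$ and are constant on each of the $m$ blocks. The matrix $O'=O-uu^\top$ is a symmetric partial isometry of rank $m-1$.

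Put $\nu=\mu m/n$ and $x=\sqrt{1-\nu}\,u+\sqrt\nu\,e_0$. For a number $t\ge0$ chosen below, let
\[
\Ls=n^2\Lambda\,O'+t\,xx^\top .
\]
This matrix is $\mu$-incoherent because $\mu\ge2$.

Let $B_{ij}=1\{O_{ij}>0\}$. Take $a_{ij}=2\tau$ where $B_{ij}=1$, and $a_{ij}=\sigma/n$ elsewhere. Take $E_{ij}=0$ on row $0$ and column $0$, and $E_{ij}=\pm\sigma$ with equal probability elsewhere.

Put $\rho'=\rho/(1-\rho)$ and $\theta=\frac12\rho'\sqrt m\,\Lambda$. By hypothesis, $\theta/\Lambda$ exceeds any constant we need. Theorem \ref{thm:gen} applies as in Section 3.5. With probability $1-O(n^{-10})$, and with constants independent of $t$,
\[
\gamma_2(\Delta)\le v/4\le\tau/4,\qquad\|\Delta\|\le C\theta,\qquad\|\Delta\|_*\le C\sqrt{nm}\,\Lambda .
\]

\paragraph{Step 2: the bias along $u$.}
We claim that
\begin{equation}\label{eq:bias}
\|\Delta u+\theta u\|+\|\Delta^\top u+\theta u\|\le C\Lambda .
\end{equation}
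Let $D_{ij}$ indicate that $(i,j)$ is observed and carries no outlier of size $2\tau$. These are independent Bernoulli variables with means $p(1-\rho B_{ij})$. Since $\|\Delta\|_\infty\le\tau/4$, we have exactly $\lambda G=\xi-D\circ\Delta$. Multiply entrywise by $W=J+\rho'B$, whose entries are $1/(1-\rho B_{ij})$:
\[
p\Delta+\lambda W\circ G=W\circ\xi-(W\circ D-pJ)\circ\Delta .
\]
By Fact \ref{f:bvh} and \eqref{eq:schur}, with probability $1-O(n^{-10})$,
\begin{equation}\label{eq:WG}
\|\Delta+\Lambda W\circ G\|\le C\Lambda .
\end{equation}

Next, $\ip G\Ls\ge\|\Ls\|_*-2\|\Delta\|_*$ implies $\ip G{O'}\ge m-1-2\|\Delta\|_*/(n^2\Lambda)$. Hence
\[
\|GO'^2-O'\|_\F^2\le2(m-1)-2\ip G{O'}\le1 .
\]
As $\Pi=O'^2+uu^\top$, it follows that $\|G\Pi-O\|_\F\le3$.

Each vector $W_i\circ u$ lies in the range of $\Pi$, so $(W\circ G)u=(W\circ(G\Pi))u$. This vector is within $3/(1-\rho_0)$ of $(W\circ O)u$. Finally $B\circ O=\frac12(O+\sqrt m\,uu^\top)$, so
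\[
(W\circ O)u=\big(1+\tfrac12\rho'+\tfrac12\rho'\sqrt m\big)u .
\]
With \eqref{eq:WG} this bounds the first term of \eqref{eq:bias}. The second follows by transposition.

\paragraph{Step 3: a spurious singular value.}
Take $t=0$. Let $y$ be a unit vector in the range of $\Pi$, and let $y'$ be its component orthogonal to $u$. If $\|y'\|\ge1/n$, then $\|Ly\|\ge n\Lambda-C\theta\ge\theta$. Otherwise $u^\top\Ls=0$ and \eqref{eq:bias} give
\[
\|Ly\|\ge|u^\top\Delta y|\ge\tfrac12(\theta-C\Lambda)-C\theta/n\ge\theta/4 .
\]
Since $\Pi$ has rank $m$, we get $\sigma_m(L)\ge\theta/4$. Weyl's inequality gives $\|\Delta\|\ge\sigma_m(L)$. This proves part 1.

\paragraph{Step 4: a large entry.}
Now let $p=1$, and take $t=\theta+K_1\Lambda$ for a large constant $K_1$. We have $\|x-u\|\le2\sqrt\nu$, and $\theta\sqrt\nu\le\Lambda$ by \eqref{eq:sample}. So \eqref{eq:bias} gives
\begin{equation}\label{eq:approx}
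\|Lx-K_1\Lambda x\|+\|L^\top x-K_1\Lambda x\|\le C\Lambda,
\end{equation}
with $C$ independent of $K_1$.

Let $\phi(z)=z/(\Lambda+|z|)^2$, and let $\phi(L)$ be obtained by applying $\phi$ to the singular values of $L$. Since $\phi$ is odd, $x^\top\phi(L)x$ is the integral of $\phi$ against the spectral measure of $\left(\begin{smallmatrix}0&L\\L^\top&0\end{smallmatrix}\right)$ at the vector $(x,x)/\sqrt2$. By \eqref{eq:approx} and Chebyshev's inequality, this measure has mass at most $C/K_1^2$ outside $[K_1\Lambda/2,2K_1\Lambda]$. On that interval $\phi\ge1/(18K_1\Lambda)$, and $|\phi|\le1/\Lambda$ everywhere. For large $K_1$, therefore,
\begin{equation}\label{eq:phi}
x^\top\phi(L)x\ge\frac1{36K_1\Lambda}.
\end{equation}

Row $0$ and column $0$ contain no large outliers, so $\Lambda G=M-L$ on both. Moreover $L=G(L^\top L)^{1/2}=(LL^\top)^{1/2}G=GL^\top G$. The first two identities give
\[
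e_0^\top G=e_0^\top M\big(\Lambda I+(L^\top L)^{1/2}\big)^{-1},\qquad Ge_0=\big(\Lambda I+(LL^\top)^{1/2}\big)^{-1}Me_0 .
\]
The third then gives $L_{00}=e_0^\top M\,\phi(L)^\top Me_0$.

Both $Me_0$ and $M^\top e_0$ are within $\sigma/\sqrt n$ of $t\sqrt\nu\,x$, and $t\sqrt\nu\ge\sigma$. So \eqref{eq:phi} yields $L_{00}\ge t^2\nu/(72K_1\Lambda)$, whereas $\Ls_{00}=t\nu$. Once $\theta\ge144K_1\Lambda$, we conclude that
\[
\Delta_{00}\ge\frac{\theta^2\nu}{144K_1\Lambda}\ge c\,\frac{\sigma\rho^2\mu m^2}{\sqrt n}.
\]
This proves part 2. \qed

\subsection{Proof of Proposition \ref{prop:sample}}

Let $k=n/(\mu r)$. Let $u_1,\dots,u_r$ be the normalized indicator vectors of disjoint sets of size $k$, and put $\Ls=a\sum_ju_ju_j^\top$. By the Markov and Chernoff inequalities, the following two events hold together with probability at least $0.9$: the first diagonal block has at most $20pk^2$ observed entries, and the first row has at least $\rho np/2$ observed outliers.

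Suppose that $\|\Delta\|\le a/10$ for some $\lambda,\tau$ and some minimizer. Put $\tau'=\min\{\tau,a\}$. Then $\lambda|G_{ij}|\le1.1\tau'\delta_{ij}$ everywhere, and $\lambda|G_{ij}|\ge0.9\tau'$ at observed outliers. The first row of $G$ has norm at most one, so
\[
\lambda\ge0.9\tau'\sqrt{\rho np/2}.
\]
By \eqref{eq:kkt}, $u_1^\top GL^\top u_1\ge\|L^\top u_1\|^2/\|L\|\ge0.7a$. Since $L^\top u_1=au_1+\Delta^\top u_1$, this gives $u_1^\top Gu_1\ge1/2$, and hence $\lambda\le44\tau'pk$. The two bounds on $\lambda$ imply $np\ge\rho\mu^2r^2/4900$, a contradiction. \qed

\end{document}
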